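# Immobility Orders and the Exact Error Bound Exponent of a Linear Matrix Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a feasible linear matrix inequality (LMI) as a semi-infinite system and assign to each of its immobile indices a rational *immobility order*. The orders are characterized by two semidefinite conditions and are found, in exact arithmetic, by a finite algorithm. They give the best exponent $\gamma\in(0,1]$ of the Hölder error bound on bounded sets, without any constraint qualification. Using this formula, we find all exponents that occur for a given singularity degree $d$ when the size of the matrices is unrestricted. They are $1$ for $d=0$, the numbers $1/2$ and $1$ for $d=1$, all rationals in $[1/4,1/2]$ for $d=2$, and all rationals in $[2^{-d},1/2)$ for $d\ge3$. As a by-product, the central path of a strictly feasible primal-dual pair of semidefinite programs of size $p\ge2$ is analytic in $\mu^{1/D}$ at $\mu=0$ for an integer $D\le2^{p-2}$. This bound is sharp.

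**Keywords:** Semi-Infinite Programming, linear matrix inequality, immobile index, immobility order, error bound, singularity degree, central path.

## 1 Introduction

A linear matrix inequality $A(x)\succeq0$ is a system of Semi-Infinite Programming (SIP) with one linear constraint $t^\top A(x)t\ge0$ for each unit vector $t$. Numerical methods return points that violate these constraints slightly. If the Slater condition fails, such a point may be far from the feasible set.

The basic estimate is due to Sturm (2000). On bounded sets, a violation $\varepsilon$ implies a distance $O(\varepsilon^{2^{-d}})$. Here $d$ is the *singularity degree*, the number of steps needed by the facial reduction of Borwein and Wolkowicz (1981). The estimate is sharp in the worst case, but it leaves the following questions:

1) what is the best exponent for a *given* LMI;
2) how can this exponent be found and certified;
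3) to what extent does a large singularity degree force a small exponent.

Sturm's theorem has been applied to alternating projections (Drusvyatskiy, Li and Wolkowicz, 2017) and extended to other cones (Lourenço, 2021). Optimal exponents for $p$-norm cones were obtained in (Lindstrom, Lourenço and Pong, 2025). The constants in semidefinite error bounds are estimated in (Nishijima, Li and Lourenço, 2026), and the discrepancy between distance and violation is examined in (Pataki, 2026). The work closest to question 3) is (Sremac, Woerdeman and Wolkowicz, 2021), which shows that a large singularity degree causes, in a certain sense, slow convergence of log-determinant paths. To our knowledge, neither a formula for the best exponent of a general LMI nor its range for a given singularity degree has been known.

For convex SIP on an interval, Kostyukova, Tchemisova and Yermalinskaya (2008) described the failure of the Slater condition by *immobile indices* and their *immobility orders*, and gave a finite algorithm for finding them. They suggested that these notions should also help to estimate the distance to the feasible set. For an LMI the immobile indices are the unit vectors of a subspace (Kostyukova and Tchemisova, 2012). The original orders count vanishing derivatives with respect to $t$, and they carry little information when the constraint is quadratic in $t$.

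In this paper the order of an index is measured with respect to the allowed violation instead. With this change, the orders answer all three questions for every feasible LMI.

- The orders are the eigenvalues of a canonical matrix $Q$. This matrix is characterized by two semidefinite conditions and is found by a finite algorithm (Theorems 3.4 and 3.5).
- The best exponent is obtained from $Q$ by linear algebra (Theorem 4.1).
- All possible pairs of singularity degree and best exponent are listed (Theorem 4.2). In particular, every degree $d\ge3$ is compatible with exponents arbitrarily close to $1/2$, but not with $1/2$ itself.

The method also applies to the central path of a strictly feasible pair of semidefinite programs. Basu and Mohammad-Nezhad (2024) proved that this path is analytic in $\mu^{1/D}$ with $D\le2^{O(m^2+p^2m+p^4)}$, where $p$ is the matrix size and $m$ is the number of constraints. Theorem 4.3 gives the sharp bound $2^{p-2}$.

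Several tools are borrowed. The path used in Theorem 3.4 is of the type studied by Sremac et al. (2021). Degeneration along a weighted flag is a standard device of invariant theory (Kempf, 1978). The sets in Lemma 3.7 are one-dimensional versions of the mediated sets of Reznick (1989). Averaging relations between exponents also appear in (Allamigeon, Gaubert and Skomra, 2020), (Krüger and Renfrew, 2021) and (Pataki and Touzov, 2024). Rescalings of the central path were used under strict complementarity by Halická (2002), and for a special degenerate class by da Cruz Neto, Ferreira and Monteiro (2005).

Section 2 contains the definitions. Section 3 describes and justifies the algorithm and gives an example. Section 4 applies the orders to error bounds, to the singularity degree and to the central path. Section 5 discusses the results.

## 2 Immobile indices and immobility orders of an LMI

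Let $\mathbb S^p$ be the space of real symmetric $p\times p$ matrices with $\langle M,Y\rangle=\operatorname{tr}MY$. Given $A(x)=A_0+\sum_{i=1}^nx_iA_i$ with $A_i\in\mathbb S^p$, consider the system

$$f(x,t):=-t^\top A(x)t\le0,\quad\forall t\in T=\{t\in\mathbb R^p:\|t\|=1\}.\tag{2.1}$$

Denote its feasible set by $X$, and put

$$v(x)=\max\{0,\max_{t\in T}f(x,t)\},\qquad L=\operatorname{span}\{A_0,\dots,A_n\}.$$

**Assumption 1.** The set $X$ is nonempty.

This is the only assumption on (2.1).

For positive numbers or positive definite matrices, $Z(\varepsilon)\asymp Z'(\varepsilon)$ means that $cZ'(\varepsilon)\preceq Z(\varepsilon)\preceq CZ'(\varepsilon)$ for some $c,C>0$ and all small $\varepsilon>0$. The matrix $E_{ij}$ has ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. We use two standard facts.

**(F1)** A subspace of $\mathbb S^p$ contains a positive definite matrix if and only if its orthogonal complement contains no nonzero positive semidefinite matrix.

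**(F2)** As $\varepsilon\downarrow0$, a semialgebraic function of $\varepsilon$ is either eventually zero or equal to $c\varepsilon^r(1+o(1))$ with $c\ne0$ and $r\in\mathbb Q$ (Bochnak, Coste and Roy, 1998).

**Definition 2.1.** An index $t\in T$ is *immobile* if $f(x,t)=0$ for all $x\in X$.

Fix $\tilde x\in X$ such that $A(\tilde x)$ has the largest possible rank, and put $N=\ker A(\tilde x)$. For $x\in X$ the kernel of $A((x+\tilde x)/2)$ is $N\cap\ker A(x)$, so $N\subset\ker A(x)$. Thus the set of immobile indices is $N\cap T$.

**Definition 2.2.** A number $q(t)$ is the *immobility order* of $t\in T$ if

$$s(t,\varepsilon):=\max\{t^\top(A(x)+\varepsilon I)t:\ \|x-\tilde x\|\le1,\ v(x)\le\varepsilon\}\asymp\varepsilon^{q(t)}.$$

Thus the order measures how much slack a constraint can acquire when all constraints are relaxed by $\varepsilon$.

**Remark 2.1.** For every $r>0$ there is $\kappa\ge1$ such that each $M\in L$ with $\|M\|\le r$ can be written as $\beta A(\tilde x)+\sum_ih_iA_i$ with $|\beta|,\|h\|\le\kappa$. The point $x=\tilde x+h/\kappa$ satisfies $\|x-\tilde x\|\le1$ and

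$$A(x)=M/\kappa+(1-\beta/\kappa)A(\tilde x),\qquad A(x)+\varepsilon I\succeq(M+\varepsilon I)/\kappa.\tag{2.2}$$

This allows us to work with $L$ in place of the affine family $A(x)$.

Call $W\in\mathbb S^p$ a *weight* if $0\preceq W\preceq I$, and call its eigenvalues *levels*. Let $V_a=\ker(W-aI)$, and let $P_a$ be the orthogonal projector onto $V_a$. In particular, $P_a=0$ if $a$ is not a level. Every $M\in\mathbb S^p$ is the orthogonal sum of its components

$$M_{(\omega)}=\sum_{a+b=2\omega}P_aMP_b.$$

For $\varepsilon>0$ define the self-adjoint operator

$$\Delta_\varepsilon M=\varepsilon^{W/2}M\varepsilon^{W/2}=\sum_\omega\varepsilon^\omega M_{(\omega)}.$$

For $M\neq0$, let $\deg M$ be the largest $\omega$ with $M_{(\omega)}\ne0$, and let $\operatorname{top}M$ be the corresponding component. Put

$$L_W=\operatorname{span}\{\operatorname{top}M:\ 0\ne M\in L\}.$$

Choose a basis $M_1,\dots,M_l$ of $L$ by successively extending bases of the subspaces $\{M\in L:\deg M\le\omega\}\cup\{0\}$, and write $\omega_i=\deg M_i$. The matrices $\operatorname{top}M_i$ form a basis of $L_W$, and

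$$\varepsilon^{\omega_i}\Delta_\varepsilon^{-1}M_i\to\operatorname{top}M_i\quad\text{as }\varepsilon\downarrow0.\tag{2.3}$$

Since $\Delta_\varepsilon L^\perp=(\Delta_\varepsilon^{-1}L)^\perp$, we obtain the convergence of subspaces

$$\Delta_\varepsilon^{-1}L\to L_W,\qquad\Delta_\varepsilon L^\perp\to L_W^\perp,\tag{2.4}$$

where $L_W^\perp=(L_W)^\perp$. Both limits are *graded*, that is, they contain all components of each of their elements.

The following conditions on a weight will characterize the orders.

**(A)** For every level $a<1$, the space $L_W^\perp$ contains no nonzero positive semidefinite matrix with range in $V_a$.

**(B)** For every level $a>0$, the space $L_W$ contains no nonzero positive semidefinite matrix with range in $V_a$.

## 3 An algorithm for the immobility orders

### 3.1 Description of the algorithm

Divide the cube $[0,1]^p$ into *cells* according to the signs of all the functions

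$$w_i,\qquad w_i-1,\qquad w_i+w_j-w_k-w_l,$$

where indices may coincide. There are finitely many cells, and their closures are polytopes with rational vertices.

Start with $W=I$. An iteration consists of two steps.

*Step 1.* Compute $L_W$. For each level $a>0$, consider the semidefinite feasibility problem

$$G\in L_W,\quad G=P_aGP_a\succeq0,\quad\operatorname{tr}G=1.\tag{3.1}$$

If all these problems are infeasible, stop and return $W$. Otherwise take a solution $G$ of one of them.

*Step 2.* Let $\Pi$ be the orthogonal projector onto the range of $G$. Choose an orthonormal basis in which both $W$ and $\Pi$ are diagonal. For all small $\delta>0$, the diagonal of $W-\delta\Pi$ lies in one and the same cell. Find a vertex $w$ of the closure of this cell that minimizes $\sum_iw_i$. Replace $W$ by $\operatorname{diag}(w)$ in the chosen basis, and go to Step 1.

### 3.2 Justification of the algorithm

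**Lemma 3.1.** *A weight $W$ satisfies (A) if and only if there are $M(\varepsilon)\in L$ with*

$$M(\varepsilon)+\varepsilon I\asymp\varepsilon^W.\tag{3.2}$$

*It satisfies (B) if and only if there are $Y(\varepsilon)\in L^\perp$ with*

$$Y(\varepsilon)+\varepsilon I\asymp\varepsilon^{I-W}.\tag{3.3}$$

*Proof.* Let (A) hold. Suppose that $0\ne Y\in L_W^\perp$, $Y\succeq0$ and $\langle Y,P_1\rangle=0$. Let $a$ be the largest level with $P_aYP_a\ne0$. Then $a<1$. By semidefiniteness, the rows of $Y$ at higher levels vanish, so $\operatorname{top}Y=P_aYP_a$. This matrix belongs to $L_W^\perp$, which contradicts (A).

By (F1), the space $L_W+\mathbb RP_1$ therefore contains a positive definite matrix. Increasing the coefficient of $P_1$ and rescaling, we find

$$M^\circ\in L_W\quad\text{with}\quad M^\circ+P_1\succ0.\tag{3.4}$$

By (2.4), there are $M(\varepsilon)\in L$ with $\Delta_\varepsilon^{-1}M(\varepsilon)\to M^\circ$. Moreover, $\Delta_\varepsilon^{-1}(\varepsilon I)=\varepsilon^{I-W}\to P_1$. This gives (3.2).

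Conversely, let (3.2) hold. Then $\Delta_\varepsilon^{-1}(M(\varepsilon)+\varepsilon I)$ has a cluster point $B\succ0$, and $B-P_1\in L_W$. If $Y\in L_W^\perp$ is positive semidefinite with range in $V_a$, $a<1$, then $\langle B,Y\rangle=\langle B-P_1,Y\rangle=0$. Hence $Y=0$.

The second assertion is the first one for the pair $(L^\perp,I-W)$, because $(L^\perp)_{I-W}=L_W^\perp$ by (2.4). □

**Lemma 3.2.** *Let $W$ satisfy (B), and let $r>0$. There is $C$ such that, for all small $\varepsilon$,*

$$M\in L,\quad\|M\|\le r,\quad M+\varepsilon I\succeq0\quad\Longrightarrow\quad M+\varepsilon I\preceq C\varepsilon^W.$$

*Proof.* The matrices $Y(\varepsilon)$ in (3.3) are bounded and orthogonal to $M$. Hence

$$\langle M+\varepsilon I,\,Y(\varepsilon)+\varepsilon I\rangle=\varepsilon\operatorname{tr}M+\varepsilon\operatorname{tr}Y(\varepsilon)+p\varepsilon^2=O(\varepsilon),$$

uniformly in $M$. By (3.3), $\langle M+\varepsilon I,\varepsilon^{-W}\rangle=O(1)$. This number is the trace of the positive semidefinite matrix $\Delta_\varepsilon^{-1}(M+\varepsilon I)$, which is therefore bounded. □

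The next lemma is the main step. It shows that an almost monotone curve of matrices degenerates along subspaces that do not depend on $\varepsilon$.

**Lemma 3.3.** *Let $Z(\varepsilon)\succ0$, $0<\varepsilon\le1$, be a semialgebraic curve such that, for some $C$,*

$$Z(\varepsilon')\preceq CZ(\varepsilon)\quad\text{whenever }\varepsilon'\le\varepsilon.\tag{3.5}$$

*Then there is $Q\in\mathbb S^p$ with rational eigenvalues such that $\varepsilon^{-Q/2}Z(\varepsilon)\varepsilon^{-Q/2}$ converges to a positive definite matrix.*

*Proof.* By (F2), for every $t\ne0$ we have $t^\top Z(\varepsilon)t\asymp\varepsilon^{\rho(t)}$ with $\rho(t)\in\mathbb Q$. Since $t\mapsto(t^\top Z(\varepsilon)t)^{1/2}$ is a norm, the sets $\{\rho\ge a\}\cup\{0\}$ are nested subspaces. Hence $\rho$ takes at most $p$ values.

For each value $a$, let $V_a$ be the orthogonal complement of $\{\rho>a\}\cup\{0\}$ in $\{\rho\ge a\}\cup\{0\}$. Let $Q$ act on $V_a$ as multiplication by $a$. Note that $\rho=a$ on $V_a\setminus\{0\}$.

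By the Cauchy–Schwarz inequality, the matrix $\varepsilon^{-Q/2}Z(\varepsilon)\varepsilon^{-Q/2}$ is bounded. By (F2) it has a limit $B\succeq0$, and

$$t^\top Bt>0\quad\text{for all }a\text{ and all }t\in V_a\setminus\{0\}.\tag{3.6}$$

Take $\varepsilon'=\varepsilon/2$ in (3.5), multiply on both sides by $\varepsilon^{-Q/2}$, and pass to the limit. We get

$$2^{-Q/2}B\,2^{-Q/2}\preceq CB.$$

Thus $\ker B$ is invariant under the symmetric matrix $2^{-Q/2}$. If this kernel were nonzero, it would contain an eigenvector of $Q$, contrary to (3.6). □

**Theorem 3.4.** *Exactly one weight $Q$ satisfies both (A) and (B). Every $t\in T$ has an immobility order. In terms of the eigenspaces of $Q$,*

$$q(t)=\min\{a:P_at\ne0\}.\tag{3.7}$$

*An index is immobile if and only if its order is positive, that is, $N=V_0^\perp$.*

*Proof.* 1) We first prove existence. For $0<\varepsilon\le1$, minimize $\operatorname{tr}Z-\log\det Z$ over the positive definite matrices in $L+\varepsilon I$. This set contains $\varepsilon I$, and the function is strictly convex with compact sublevel sets. The minimizer $Z=Z(\varepsilon)$ is the unique solution of

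$$Z\succ0,\qquad Z-\varepsilon I\in L,\qquad Z^{-1}-I\in L^\perp.\tag{3.8}$$

In particular, it depends semialgebraically on $\varepsilon$.

For every $Z'\in L+\varepsilon I$ we have $\langle Z'-Z,Z^{-1}-I\rangle=0$, that is,

$$\langle Z',Z^{-1}\rangle+\operatorname{tr}Z=\operatorname{tr}Z'+p.$$

The choice $Z'=\varepsilon I$ gives $\varepsilon\operatorname{tr}Z^{-1}+\operatorname{tr}Z\le2p$. Hence

$$\frac{\varepsilon}{2p}I\preceq Z(\varepsilon)\preceq2pI.\tag{3.9}$$

For $\varepsilon'\le\varepsilon$, the choice $Z'=Z(\varepsilon')+(\varepsilon-\varepsilon')I$ gives $\langle Z(\varepsilon'),Z(\varepsilon)^{-1}\rangle\le4p$. Thus (3.5) holds with $C=4p$.

Lemma 3.3 yields a matrix $Q$ with $Z(\varepsilon)\asymp\varepsilon^Q$, and $Q$ is a weight by (3.9). The matrices $M(\varepsilon)=Z(\varepsilon)-\varepsilon I$ and $Y(\varepsilon)=\varepsilon Z(\varepsilon)^{-1}-\varepsilon I$ lie in $L$ and $L^\perp$ by (3.8), and they satisfy (3.2) and (3.3). Therefore (A) and (B) hold.

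2) Let $W$ be any weight satisfying (A) and (B). Lemma 3.2 with $M=A(x)$ gives $s(t,\varepsilon)\le Ct^\top\varepsilon^Wt$. Formula (2.2), applied to the matrices in (3.2), gives $s(t,\varepsilon)\ge ct^\top\varepsilon^Wt$. This proves (3.7) for $W$.

Consequently, $\bigoplus_{b\ge a}V_b$ is the span of $\{t\in T:q(t)\ge a\}$ for every $a$. These subspaces determine $W$, so the weight is unique.

3) If $t\notin N$, then $s(t,\varepsilon)\ge t^\top A(\tilde x)t>0$, and $q(t)=0$. If $t\in N$, compactness gives $s(t,\varepsilon)\to0$, and $q(t)>0$. □

**Theorem 3.5.** *The algorithm stops after finitely many iterations and returns $Q$.*

*Proof.* We show that every iterate satisfies (A). For $W=I$ the condition is empty. Suppose that $W$ satisfies (A) and that $G$ solves (3.1) at a level $a$.

1) *The weight $W-\delta\Pi$ satisfies (A) for small $\delta>0$.* The matrix $G$ is a combination of the matrices $\operatorname{top}M_i$ with $\omega_i=a$. Hence $G=\operatorname{top}M$ for some $M\in L$ of degree $a$, and $\varepsilon^a\Delta_\varepsilon^{-1}M=G+O(\varepsilon^\eta)$ for some $\eta>0$.

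Take $0<\delta<\min\{a,\eta\}$ and $M(\varepsilon)$ from (3.2). Then

$$\Delta_\varepsilon^{-1}\big(M(\varepsilon)+\varepsilon^{a-\delta}M+\varepsilon I\big)=\Delta_\varepsilon^{-1}\big(M(\varepsilon)+\varepsilon I\big)+\varepsilon^{-\delta}G+o(1)\asymp\varepsilon^{-\delta\Pi}.$$

Since $W$ and $\Pi$ commute, this is (3.2) for the weight $W-\delta\Pi$.

2) *Condition (A) holds on the whole cell.* In the fixed basis, the eigenspaces of $\operatorname{diag}(w)$, the choice of $V_1$ among them, and the top component of every matrix depend only on the cell of $w$. So does the validity of (A).

3) *Condition (A) holds at the new vertex $W'$.* Put

$$\kappa(\varepsilon)=\inf\{\kappa\ge1:\ \kappa^{-1}\varepsilon^{W'}\preceq Z\preceq\kappa\varepsilon^{W'}\text{ for some }Z\in L+\varepsilon I\}.$$

This function is finite, as $Z=\varepsilon I$ shows. It is semialgebraic because the levels of $W'$ are rational.

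For every $\eta>0$, the cell contains a weight $W''$ whose diagonal differs from that of $W'$ by at most $\eta$ in each entry. Then $\varepsilon^\eta\varepsilon^{W'}\preceq\varepsilon^{W''}\preceq\varepsilon^{-\eta}\varepsilon^{W'}$, and (3.2) for $W''$ gives $\kappa(\varepsilon)=O(\varepsilon^{-\eta})$. Since $\eta$ is arbitrary, (F2) implies that $\kappa$ is bounded near zero. Thus $W'$ satisfies (3.2), and hence (A).

Finally, $\operatorname{tr}W'\le\operatorname{tr}(W-\delta\Pi)<\operatorname{tr}W$. The trace takes only finitely many values at the vertices of the cells, so the algorithm stops. The stopping test is (B). By Theorem 3.4, the last iterate is $Q$. □

### 3.3 Properties of the immobility orders

From now on, levels and degrees refer to $Q$ unless another weight is specified.

**Proposition 3.6.** *If $a\in(0,1)$ is a level, then $L$ contains a matrix of degree $a$, and $a$ is the midpoint of two distinct levels.*

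*Proof.* Take $M^\circ$ from (3.4). Its component $M^\circ_{(a)}$ belongs to $L_Q$, and the block $P_aM^\circ P_a$ is positive definite on $V_a$. Hence one of the degrees $\omega_i$ equals $a$. If $a$ were not the midpoint of two distinct levels, we would have $M^\circ_{(a)}=P_aM^\circ P_a$, contrary to (B). □

**Lemma 3.7.** *Let $\Lambda\subset[0,1]$ have at most $p$ points, $p\ge2$. Suppose that each point of $\Lambda\cap(0,1)$ is the midpoint of two distinct points of $\Lambda$. Then the points of $\Lambda$ have a common denominator $D\le2^{p-2}$.*

*Proof.* Let $a_1,\dots,a_k$ be the points of $\Lambda\cap(0,1)$. The case $k=0$ is clear. If $k\ge1$, the extreme points of $\Lambda$ must be $0$ and $1$, so $k\le p-2$.

Choose one midpoint relation for each $a_i$. These relations form a system $(2I-H)a=b$, where $H$ and $b$ have entries in $\{0,1\}$ and the row sums of $H$ are at most $2$.

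Starting from any $a_i$ and passing repeatedly to the larger endpoint, we reach $1$ in at most $k$ steps. Hence all row sums of $(H/2)^k$ are less than $1$, and the spectral radius of $H/2$ is less than $1$. Therefore

$$\det(2I-H)=2^k\exp\Big(-\sum_{j\ge1}\tfrac1j\operatorname{tr}(H/2)^j\Big)\in(0,2^k].$$

Cramer's rule completes the proof. □

Thus, for $p\ge2$, the immobility orders have a common denominator not exceeding $2^{p-2}$.

**Remark 3.1.** The matrix $Q$ depends only on $L$, so the orders do not depend on $\tilde x$. A proposed matrix $Q$ can be certified by checking (A) and (B), without running the algorithm.

### 3.4 An example

Consider

$$A(x)=\begin{pmatrix}1&0&x_1&0\\0&x_1&0&x_2\\x_1&0&x_2&0\\0&x_2&0&0\end{pmatrix}.$$

Here $X=\{0\}$, $A_0=E_{11}$, $A_1=E_{22}+E_{13}$ and $A_2=E_{33}+E_{24}$. The algorithm can be run in the standard basis, as shown in Table 1.

Table 1: Iterations of the algorithm.

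| Iteration | Diagonal of $W$ | $\operatorname{top}A_1$ | $\operatorname{top}A_2$ | $G$ |
|---|---|---|---|---|
| 0 | $(1,1,1,1)$ | $A_1$ | $A_2$ | $E_{11}$ |
| 1 | $(0,1,1,1)$ | $E_{22}$ | $A_2$ | $E_{22}$ |
| 2 | $(0,\frac12,1,1)$ | $A_1$ | $E_{33}$ | $E_{33}$ |
| 3 | $(0,\frac12,\frac34,1)$ | $E_{22}$ | $A_2$ | $E_{22}$ |
| 4 | $(0,\frac13,\frac23,1)$ | $A_1$ | $A_2$ | none |

At iteration 3, the closure of the cell satisfies $2w_2\ge w_3$ and $2w_3\ge w_2+1$. The minimum of $w_2+w_3$ is attained where both are equalities. Thus the last three coordinate vectors are immobile indices of orders $1/3$, $2/3$ and $1$.

## 4 Use of the immobility orders in the study of semidefinite problems

### 4.1 The exact error bound

Call $\theta\in(0,1]$ *admissible* if for every bounded set $\Omega\subset\mathbb R^n$ there is $C$ such that

$$\operatorname{dist}(x,X)\le C\,v(x)^\theta,\quad\forall x\in\Omega.$$

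**Theorem 4.1.** *For every feasible system (2.1), the largest admissible exponent is*

$$\gamma=\min\{\deg M:\ 0\ne M\in L,\ \deg M>0\},\tag{4.1}$$

*with $\gamma=1$ if this set is empty.*

*If $\gamma<1$ and $a$ is the least positive level, then $2\gamma$ is a level and $a/2\le\gamma\le a$. In particular, $\gamma$ is then a rational number in $(0,1/2]$ with denominator at most $2^{p-1}$.*

*Proof.* Put $\mathcal R(M)=M-P_0MP_0$. Since $N=V_0^\perp$, the affine space $\mathcal H=\{x:\mathcal R(A(x))=0\}$ contains $X$.

1) *The number (4.1) is admissible.* Let $x\in\Omega$ and $\varepsilon=v(x)$. Since $\Omega$ is bounded, it is enough to consider small $\varepsilon>0$.

Write $A(x)=\sum_ic_iM_i$. By Lemma 3.2, the matrix $\Delta_\varepsilon^{-1}A(x)$ is bounded uniformly in $x$. Relation (2.3) and the linear independence of the matrices $\operatorname{top}M_i$ give $c_i=O(\varepsilon^{\omega_i})$. Since $\mathcal R(M_i)=0$ when $\omega_i=0$, we obtain $\mathcal R(A(x))=O(\varepsilon^\gamma)$.

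Hence there is $x'\in\mathcal H$ with $\|x-x'\|=O(\varepsilon^\gamma)$. It satisfies $A(x')\succeq-C_1\varepsilon^\gamma P_0$. Also, $A(\tilde x)\succeq\lambda P_0$ for some $\lambda>0$. With $\tau=C_1\varepsilon^\gamma/\lambda\le1$, the point $(1-\tau)x'+\tau\tilde x$ is feasible and lies within $O(\varepsilon^\gamma)$ of $x$.

2) *No larger number is admissible.* Let $\gamma<1$. Take $M\in L$ of degree $\gamma$ and $M(\varepsilon)$ from (3.2). The matrices $\varepsilon^\gamma\Delta_\varepsilon^{-1}M$ are bounded. Hence, for a fixed small $\delta>0$, both matrices

$$M^\pm(\varepsilon)=M(\varepsilon)\pm\delta\varepsilon^\gamma M$$

satisfy $M^\pm(\varepsilon)+\varepsilon I\succeq0$. For at least one sign, $\|\mathcal R(M^\pm(\varepsilon))\|\ge\delta\varepsilon^\gamma\|\mathcal R(M)\|$, and $\mathcal R(M)\ne0$.

Formula (2.2) now gives bounded points $x(\varepsilon)$ with

$$v(x(\varepsilon))\le\varepsilon,\qquad\operatorname{dist}(x(\varepsilon),X)\ge\operatorname{dist}(x(\varepsilon),\mathcal H)\ge c\varepsilon^\gamma.$$

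This excludes every $\theta>\gamma$.

3) Let $\gamma<1$. If $a=1$, the only possible degrees are $0$, $1/2$ and $1$, so $\gamma=1/2$.

If $a<1$, Proposition 3.6 gives $\gamma\le a$. It also shows that $2a$ is a level, because the only level below $a$ is $0$. Every positive degree smaller than $a$ has the form $b/2$, where $b\ge a$ is a level. Thus $2\gamma$ is a level in $[a,2a]$. The bound on the denominator follows from Lemma 3.7. □

In the example of Section 3.4, formula (4.1) gives $\gamma=1/3$.

### 4.2 The exponent and the singularity degree

A *reducing sequence* consists of matrices $Y_1,Y_2,\ldots\in L^\perp$ and subspaces $R_0=\mathbb R^p,R_1,R_2,\dots$ such that the form $t^\top Y_kt$ is nonnegative on $R_{k-1}$ and

$$R_k=\{t\in R_{k-1}:t^\top Y_kt=0\}.$$

The *singularity degree* $d$ of (2.1) is the least length of a reducing sequence that ends with $R_d=N^\perp=V_0$.

**Theorem 4.2.** *A feasible LMI of some size with singularity degree $d$ and largest admissible exponent $\gamma$ exists if and only if one of the following holds:*

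*(i) $d=0$ and $\gamma=1$;*

*(ii) $d=1$ and $\gamma\in\{1/2,1\}$;*

*(iii) $d=2$ and $\gamma\in\mathbb Q\cap[1/4,1/2]$;*

*(iv) $d\ge3$ and $\gamma\in\mathbb Q\cap[2^{-d},1/2)$.*

*Proof of necessity.* By Theorem 4.1, the number $\gamma$ is rational and does not belong to $(1/2,1)$. Three further statements are needed.

1) *Sturm's bound $\gamma\ge2^{-d}$.* We recall his argument. Let $Z=M(\varepsilon)+\varepsilon I\asymp\varepsilon^Q$. We claim that $t^\top Zt=O(\varepsilon^{2^{1-k}})$ for $t\in R_k^\perp$.

We have $\langle Y_k,Z\rangle=O(\varepsilon)$, which proves the claim for $k=1$. For $k>1$, induction and the Cauchy–Schwarz inequality give $Zt=O(\varepsilon^{2^{1-k}})$ for $t\in R_{k-1}^\perp$. Hence the scalar product of the restrictions of $Y_k$ and $Z$ to $R_{k-1}$ is $O(\varepsilon^{2^{1-k}})$. The first restriction is positive semidefinite with kernel $R_k$, and the claim follows.

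Thus every positive level is at least $2^{1-d}$, and Theorem 4.1 gives the bound.

2) *If $\gamma=1$, then $d\le1$.* For any system, a cluster point $Y_1\in L^\perp$ of the matrices in (3.3) satisfies $cP_1\preceq Y_1\preceq CP_1$. It gives $R_1=V_1^\perp$. If $\gamma=1$, there is no level in $(0,1)$ by Proposition 3.6, so $R_1=V_0$.

3) *If $\gamma=1/2$, then $d\le2$.* Take $Y_1$ as above. Let $P$ be the orthogonal projector onto $U=\bigoplus_{0<a<1}V_a$, and put $L'=\{M\in L:MP_1=0\}$. We may assume that $U\ne\{0\}$. By Proposition 3.6, all levels in $(0,1)$ are at least $1/2$.

Suppose that $M\in L'$ and $0\ne PMP\succeq0$. Let $b\in(0,1)$ be the largest level with $P_bMP_b\ne0$. Then $\operatorname{top}(PMP)=P_bMP_b$, and its degree is $b\ge1/2$. Each block of $M-PMP$ pairs the level $0$ with a level below $1$, and so has degree less than $1/2$. Hence $\operatorname{top}M=P_bMP_b$, contrary to (B).

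By (F1), applied on $U$, there is a matrix $Y'=PY'P$ that is positive definite on $U$ and orthogonal to $L'$. The space $L'$ is the intersection of $L$ with the space of matrices whose range lies in $R_1$. Therefore $Y'=Y_2+Y''$, where $Y_2\in L^\perp$ and the form of $Y''$ vanishes on $R_1$. This gives $R_2=V_0$.

*Proof of sufficiency.* The pairs $(d,\gamma)=(0,1)$, $(1,1)$ and $(1,1/2)$ are realized by

$$(1+x),\qquad\begin{pmatrix}x&0\\0&-x\end{pmatrix},\qquad\begin{pmatrix}1&x\\x&0\end{pmatrix}.$$

Let $d\ge2$.

1) *A family of systems with known orders.* Take a finite set $J$ with two distinguished elements $o$ and $e$, and call the other elements *inner*. Assign levels $w_o=0$, $w_e=1$, and $w_j\in(0,1)$ to inner $j$. Suppose that each inner $j$ has *parents* $j^-,j^+\in J$ with

$$w_{j^-}<w_{j^+},\qquad2w_j=w_{j^-}+w_{j^+},$$

and that different elements have different pairs of parents. Let $L$ be spanned by

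$$E_{oo}\quad\text{and}\quad G_j=E_{jj}+E_{j^-j^+}\quad(j\text{ inner}).$$

We may add one more generator $E_{ob}$, where $b$ is inner and $\{o,b\}$ is not a pair of parents. Let $A(x)$ be a linear parametrization of $L$.

Each generator has a single component for $W=\operatorname{diag}(w_j)$, so $L_W=L$. For $M\in L$, $Y\in L^\perp$ and inner $j$ we have

$$M_{ee}=0,\quad M_{jj}=M_{j^-j^+},\qquad Y_{oo}=0,\quad Y_{jj}=-2Y_{j^-j^+}.\tag{4.2}$$

A matrix with range in one eigenspace of $W$ vanishes at all pairs of parents. Hence (4.2) implies (A) and (B), and $Q=W$. By Theorem 4.1, the exponent is the least inner level, or $w_b/2$ if the additional generator is present and this number is smaller.

Note also that the matrices of the forms $t_e^2$ and $\phi_j(t)=t_j^2-t_{j^-}t_{j^+}$ belong to $L^\perp$.

2) *Degree $d$ and exponent close to $1/2$.* Fix an integer $r\ge1$ and put $\beta=1-2^{-r}$. Let layer $0$ consist of $e$, also denoted by $(0,r)$. For $1\le l\le d-1$, let layer $l$ consist of the elements $(l,i)$, $1\le i\le r$. Writing $(l,0)=o$, set

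$$w_{(l,i)}=\beta^{l-1}(1-2^{-i}),\qquad(l,i)^-=(l,i-1),\qquad(l,i)^+=(l-1,r).$$

These data satisfy the requirements of part 1). Denote the resulting system, without an additional generator, by $\Sigma(d,r)$. Its exponent is $\beta^{d-2}/2$.

The form $t_e^2$, followed by the sums of the $\phi_j$ over layers $1,\dots,d-1$, gives a reducing sequence that removes one layer at each step. Thus the singularity degree is at most $d$.

Conversely, take any reducing sequence. We claim that $R_k$ contains the coordinate vectors of $o$ and of all layers $l\ge k$. This is clear for $k=0$. Assume it for $k-1$, and put $Y=Y_k$.

Let $j$ belong to a layer $l\ge k$. The coordinate vectors of $j$ and of both its parents lie in $R_{k-1}$, where $Y$ is positive semidefinite. So $Y_{j^-j^-}=0$ implies $Y_{j^-j^+}=0$, and then $Y_{jj}=0$ by (4.2). Starting from $Y_{oo}=0$ and moving along each layer, we obtain the claim for $k$.

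Hence $R_k\ne V_0$ for $k<d$, and the singularity degree of $\Sigma(d,r)$ equals $d$. In particular, $\Sigma(2,1)$ realizes the pair $(2,1/2)$.

3) *A prescribed exponent and degree at most $d$.* Let $\gamma\in\mathbb Q\cap[2^{-d},1/2)$. Choose $k$ with $2\le k\le d$ such that $\alpha=2^{1-k}$ satisfies $\alpha\le2\gamma<2\alpha$. Write $2\gamma=\alpha(1+i_0/m)$ with integers $0\le i_0<m$.

The system $\Sigma(k,1)$ has positive levels $1,1/2,\dots,\alpha$. Let $j_0$ and $j_m$ be its elements of levels $\alpha$ and $2\alpha$. For $0<i<m$, add an element $j_i$ of level $\alpha(1+i/m)$ with parents $j_{i-1}$ and $j_{i+1}$. Add also the generator $E_{ob}$ with $b=j_{i_0}$. This is allowed, since $o$ is paired only with elements of level at least $2\alpha$. The exponent of the new system is $\min\{\alpha,\gamma\}=\gamma$.

The first $k-1$ forms from part 2) remove all coordinates of level at least $2\alpha$. For the last step take

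$$\phi=m\phi_{j_0}+\sum_{i=1}^{m-1}i(m-i)\phi_{j_i}.$$

On $R_{k-1}$ we have $t_{j_m}=0$, so $\phi$ does not depend on $t_o$ there. Using $t_{j_{i-1}}t_{j_{i+1}}\le(t_{j_{i-1}}^2+t_{j_{i+1}}^2)/2$, we obtain

$$\phi(t)\ge\frac{m+1}{2}\,t_{j_0}^2+\sum_{i=1}^{m-1}t_{j_i}^2,\quad t\in R_{k-1}.$$

Thus $R_k=V_0$, and the singularity degree is at most $k\le d$.

4) Choose $r$ with $\beta^{d-2}/2\ge\gamma$. Form the block diagonal sum, with independent variables, of $\Sigma(d,r)$ and the system from part 3). Its feasible set is the product of the two feasible sets, and its violation is the larger of the two violations. So its exponent is $\gamma$.

Reducing sequences for the two blocks can be combined block diagonally, and every reducing sequence for the sum restricts to one for each block. Hence the singularity degree of the sum is the larger of the two degrees, which is $d$. □

### 4.3 The central path

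Let $K$ be a subspace of $\mathbb S^p$, $p\ge2$. Suppose that both affine spaces $F+K$ and $F'+K^\perp$ contain positive definite matrices. They are the feasible affine spaces of a strictly feasible primal-dual pair of semidefinite programs. For each $\mu>0$ there is a unique pair of positive definite matrices with

$$Z(\mu)\in F+K,\qquad Y(\mu)\in F'+K^\perp,\qquad Z(\mu)Y(\mu)=\mu I\tag{4.3}$$

(see (de Klerk, 2002)). These pairs form the central path.

**Theorem 4.3.** *There is a positive integer $D\le2^{p-2}$ such that, near $\mu=0$, both $Z(\mu)$ and $Y(\mu)$ are convergent power series in $\mu^{1/D}$. For every $p\ge2$ there is a pair of programs for which no $D<2^{p-2}$ has this property.*

*Proof.* 1) The differences $Z(\mu')-Z(\mu)$ and $Y(\mu')-Y(\mu)$ are orthogonal. Hence

$$\langle Z(\mu'),Y(\mu)\rangle+\langle Z(\mu),Y(\mu')\rangle=p(\mu+\mu').$$

For $\mu'\le\mu$ this gives $Z(\mu')\preceq2pZ(\mu)$ and $Y(\mu')\preceq2pY(\mu)$.

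The path is semialgebraic. In this proof, let $Q$ be the matrix given by Lemma 3.3 for $Z(\mu)$. It is a weight, because $Z$ and $Y$ are bounded on $(0,1]$. Moreover,

$$\Delta_\mu^{-1}Z(\mu)\to B\succ0,\qquad\mu^{-1}\Delta_\mu Y(\mu)\to B^{-1}.$$

Apply these scalings to $Z(\mu/2)-Z(\mu)\in K$ and $Y(\mu/2)-Y(\mu)\in K^\perp$. By (2.4) for the subspace $K$,

$$\sum_\omega(2^{-\omega}-1)B_{(\omega)}\in K_Q,\qquad\sum_\omega(2^{\omega-1}-1)(B^{-1})_{(\omega)}\in K_Q^\perp.$$

Both spaces are graded, so $B_{(a)}$ and $(B^{-1})_{(a)}$ are orthogonal for $0<a<1$. If a level $a\in(0,1)$ were not the midpoint of two distinct levels, these components would be $P_aBP_a$ and $P_aB^{-1}P_a$, whose scalar product is positive. By Lemma 3.7, the levels therefore have a common denominator $D\le2^{p-2}$.

2) For real $s\ne0$, put $S(s)=\sum_as^{Da}P_a$. Let $\Pi_s$ be the orthogonal projector of $\mathbb S^p$ onto $S^{-1}KS^{-1}$. It is a bounded rational function of $s$, and hence extends analytically to $s=0$.

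With $\mu=s^{2D}$ and $Z=S\hat ZS$, conditions (4.3) are equivalent to $\hat Z\succ0$ and

$$(\mathrm{id}-\Pi_s)\hat Z+\Pi_s\hat Z^{-1}=g(s),\tag{4.4}$$

where

$$g(s)=(\mathrm{id}-\Pi_s)(S^{-1}FS^{-1})+\Pi_s(s^{-2D}SF'S).$$

The function $g$ is rational. It has a finite limit as $s\downarrow0$, because $\hat Z\to B$ in (4.4). Thus $g$ is analytic at zero, and $\hat Z=B$ solves (4.4) for $s=0$.

At this solution, the derivative of the left side with respect to $\hat Z$ is

$$H\mapsto(\mathrm{id}-\Pi_0)H-\Pi_0(B^{-1}HB^{-1}).$$

If the image of $H$ is zero, then $H$ lies in the range of $\Pi_0$ and $B^{-1}HB^{-1}$ is orthogonal to this range. So $\langle H,B^{-1}HB^{-1}\rangle=0$ and $H=0$.

The implicit function theorem gives an analytic positive definite solution $\hat Z(s)$ of (4.4) near zero. By uniqueness in (4.3), for small $s\ne0$ of either sign,

$$Z(s^{2D})=S\hat Z(s)S,\qquad Y(s^{2D})=(s^DS^{-1})\hat Z(s)^{-1}(s^DS^{-1}).$$

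Both $S$ and $s^DS^{-1}$ are polynomials in $s$, so the right sides are analytic. The left sides are even in $s$. Hence they are convergent power series in $s^2=\mu^{1/D}$.

3) Sharpness is trivial for $p=2$. For $p\ge3$, take the generators and the weight of $\Sigma(p-1,1)$, which is a chain of Sturm's type. Put

$$F=E_{oo},\qquad F'=E_{ee},\qquad K=\operatorname{span}\{E_{ee},\ G_j\ (j\text{ inner})\}.$$

For small $\eta>0$, the matrices

$$E_{oo}+\eta\Big(E_{ee}+\sum_jG_j\Big)\in F+K,\qquad E_{ee}+\eta^{-1}E_{oo}+\sum_j\big(E_{jj}-\tfrac12E_{oj^+}\big)\in F'+K^\perp$$

are positive definite. The operator $\Delta_\mu$ preserves $F+K$, and $\mu\Delta_\mu^{-1}$ preserves $F'+K^\perp$. By uniqueness, $Z(\mu)=\Delta_\mu Z(1)$. One diagonal entry of $Z(\mu)$ is therefore a positive multiple of $\mu^{1/2^{p-2}}$. □

## 5 Discussion

The immobile indices of a feasible LMI show where the Slater condition fails, and their orders measure the effect of this failure. The singularity degree describes the same effect only partly. By Theorem 4.2, beyond Sturm's lower bound it imposes just two restrictions on the exponent: $\gamma\le1/2$ when $d\ge2$, and $\gamma<1/2$ when $d\ge3$.

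The results also apply to the solution set of a solvable semidefinite program, since this set is described by the original LMI together with one more linear inequality.

The error bounds obtained here concern bounded sets, and their constants are not estimated. The algorithm requires exact solutions of its semidefinite subproblems, and no polynomial bound on the number of iterations is claimed. The proofs use the invariance of the semidefinite cone under congruences. It remains to be seen whether equally explicit conditions describe the orders for other SIP systems, such as copositive ones.
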